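\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{re}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oP}{\overline\Phi}
\newcommand{\cE}{\mathcal E}
\newcommand{\sS}{\mathscr S}

\title{Conditional tail moments of convolution-equivalent losses beyond the FGM copula: first- and second-order effects of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two portfolios are formed from i.i.d.\ loss pairs with convolution-equivalent marginals. We study the $\beta$th moment of one loss, given that it exceeds $\zeta x$ and that the two aggregate losses exceed high thresholds $x$ and $y$. Chen, Wang and Cheng showed that under the Farlie--Gumbel--Morgenstern (FGM) copula the dependence has no first-order effect. We allow survival copulas $C$ for which $C(u,v)+uv$ is comparable to a Gaussian copula with correlation $r\in[0,1]$, subject to side conditions that we verify for the FGM, positively correlated Gaussian, Student and extreme-value copulas. For light tails with a common exponential rate, their factor $x^\beta$ becomes $\max\{x,r^2y\}^\beta$. For subexponential marginals we give an asymptotic formula whenever the right tail of the loss has a finite $\beta$th moment. For light tails and a continuous copula density we also obtain a second-order expansion, with no second-order assumption on the marginals. It holds for $0<\zeta<1$, and for $\zeta=0$ when $\beta>1$ and the loss is non-negative, and it shows how the FGM parameter enters.
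\end{abstract}

\noindent\textbf{Keywords}: Conditional tail moment, Convolution equivalence, Gaussian copula, Noise stability, Second-order asymptotics.

\noindent\textbf{Mathematics Subject Classification (2020)} Primary 62P05 $\cdot$ Secondary 60G70, 91G70

\section{Introduction}

Consider an investor who holds $n\ge2$ assets and one hedging position for each of them. Let $X_i$ be the net loss on the $i$th asset and $Y_i$ the net loss on its hedge. The two portfolios then lose $S_n=\sum_{i=1}^nX_i$ and $T_n=\sum_{i=1}^nY_i$. The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with marginal distributions $F$ and $G$.

Measures of systemic risk describe what a single position loses in a crisis. Examples are the marginal expected shortfall of Acharya et al.\ (2017) and the joint expected shortfall of Ji et al.\ (2021). For a crisis that hits both portfolios, Chen et al.\ (2025) proposed
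\begin{equation}\label{TM}
\rho_k(x,y;\beta,\zeta)=E\big(X_k^\beta\mid X_k>\zeta x,\ S_n>x,\ T_n>y\big),
\end{equation}
where $1\le k\le n$, $\beta>0$ and $0\le\zeta\le1$. As in their proofs, $\zeta=0$ means that the condition on $X_k$ is omitted; in that case $\beta$ is an integer unless $X\ge0$. We put $n_\zeta=1$ for $\zeta>0$ and $n_0=n$.

For one portfolio, tail moments were studied by Li (2023) and, for light tails, by Wang and Li (2024). The work closest to ours is Chen et al.\ (2025), where $(X,Y)$ has the FGM copula with parameter $\theta$. They proved that $n_\zeta\rho_k\sim x^\beta$ for $\zeta<1$ when $F$ and $G$ are convolution-equivalent with a common rate $\gamma>0$. When both tails are regularly varying with index $-\alpha$, they obtained the extra factor $\alpha/(\alpha-\beta)$. Neither formula contains $y$ or $\theta$. Their simulations did vary with $\theta$, and they left a sharper formula involving $\theta$ for future work.

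Joint tails of two sums under other dependence structures have been studied mainly for heavy tails. Li (2018) treats strongly asymptotically independent pairs with dominatedly varying tails. Das and Fasen-Hartmann (2023a) assume regular variation on subcones, and show that the large jumps may come from one summand or from several; see also Konstantinides and Passalidis (2024). On the second-order side, Peng and Liao (2015) expand light-tailed convolutions, Geng et al.\ (2025) expand the joint tail for FGM pairs with second-order subexponential marginals, and Hu et al.\ (2026) expand a conditional higher moment risk measure for one FGM pair. These expansions rest on second-order conditions on the marginals.

Under the FGM copula a joint exceedance is at most twice as likely as under independence. Our aim is to cover much stronger dependence without restricting the convolution-equivalent marginals or the relative growth of $x$ and $y$. We work with copulas that are comparable, in the sense of Assumption \ref{A1}, to a Gaussian copula with correlation $r\in[0,1]$. Some side conditions are needed as well. They hold for the FGM copula ($r=0$), the positively correlated Gaussian copulas, and the Student and non-independent extreme-value copulas ($r=1$). There are three results.
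\begin{itemize}
\item For light tails with a common rate, $n_\zeta\rho_k\sim\max\{x,r^2y\}^\beta$. The formula of Chen et al.\ (2025) thus survives exactly up to the line $x=r^2y$. Theorem \ref{T1} also allows unequal rates and $\zeta=1$.
\item For light-tailed $F$ and a continuous copula density, Theorem \ref{T2} gives the second-order term when $0<\zeta<1$, or when $\zeta=0$, $\beta>1$ and $X\ge0$. This answers the question about $\theta$. In the inverse Gaussian example that prompted it, the relative correction has order $x^{-1/2}$.
\item For subexponential $F$ and $G$ with $E(X^+)^\beta<\infty$, Theorem \ref{T3} reduces $\rho_k$ to an expression in one pair. It contains the regularly varying result of Chen et al.\ (2025).
\end{itemize}
The FGM proofs write the joint law as a combination of product laws, which is not available here. We use instead the Gaussian noise stability inequality of Borell (1985). It turns the one-dimensional principle of a single big jump into a joint principle for the two portfolios (Lemma \ref{Ljump}).

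\section{Preliminaries and main results}

Limits are taken as $x\wedge y\to\infty$ unless we say otherwise, and $n,k,\beta,\zeta$ are fixed. We write $f\sim g$ if $f/g\to1$, $f\lesssim g$ or $g\gtrsim f$ if $\limsup f/g\le1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Also $\oF=1-F$, $\widehat F(\gamma)=\int e^{\gamma t}F(dt)$, $t^\pm=(\pm t)\vee0$ and $E[Z;A]=E(Z\mathbf 1_A)$.

\subsection{Distribution classes}

Let $\gamma\ge0$. A distribution $F$ on the real line is convolution-equivalent, written $F\in\sS(\gamma)$, if $\widehat F(\gamma)<\infty$,
\[
\oF(x-t)\sim e^{\gamma t}\oF(x)\ \text{ for all real }t,\qquad\text{and}\qquad\overline{F*F}(x)\sim2\widehat F(\gamma)\oF(x).
\]
The class $\sS=\sS(0)$ is the subexponential class. It contains the class $\mathscr R_{-\alpha}$ of distributions whose tails are regularly varying with index $-\alpha$. By Pakes (2004), $\sS(\gamma)$ is closed under tail equivalence, and its members satisfy
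\begin{equation}\label{pakes}
\overline{F^{*m}}(x)\sim m\widehat F(\gamma)^{m-1}\oF(x),\qquad m\ge1.
\end{equation}
If $\gamma>0$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) applied to $\oF\circ\log$ give
\begin{equation}\label{potter}
\log\oF(x)\sim-\gamma x,\qquad \oF(x+t)\le2e^{-\gamma t/2}\oF(x)\quad\text{for large $x$ and all $t\ge0$}.
\end{equation}

\subsection{The dependence structure}

Let $C$ be a survival copula of $(X,Y)$, so that $P(X>x,Y>y)=C(\oF(x),\oG(y))$. We take i.i.d.\ pairs $(U,V),(U_i,V_i)$ with distribution function $C$ and realize the losses by
\[
X_i>t\iff U_i<\oF(t),\qquad Y_i>t\iff V_i<\oG(t),
\]
and likewise for $(X,Y)$. Let $\Phi$ be the standard normal distribution function, and let $Z_1,Z_2$ be jointly normal, each standard, with correlation $r\in[0,1]$. The Gaussian copula $\Gamma_r$ is given by $\Gamma_r(\oP(a),\oP(b))=P(Z_1>a,Z_2>b)$. Thus $\Gamma_0(u,v)=uv$ and $\Gamma_1(u,v)=u\wedge v$. For $r<1$ and $\sigma=\sqrt{1-r^2}$, this probability equals $\int_a^\infty q_b(s)\,ds$, where
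\begin{equation}\label{q}
q_b(s)=\Phi'(s)\,\oP\Big(\frac{b-rs}\sigma\Big),\qquad(\log q_b)'(s)=-s+\frac r\sigma H\Big(\frac{b-rs}\sigma\Big).
\end{equation}
Here $H=\Phi'/\oP$ is increasing, and $w\le H(w)\le w+1$ for $w\ge0$.

\begin{assu}\label{A1}
There are $r\in[0,1]$ and $M\ge1$ such that
\[
M^{-1}\Gamma_r(u,v)\le C(u,v)+uv\le M\Gamma_r(u,v),\qquad u,v\in[0,1].
\]
\end{assu}

The term $uv$ accounts for two large losses that occur in different pairs. Because of it, negative dependence is allowed. The next assumption prevents a large loss from always being matched by an arbitrarily large gain. Without it the conditioning event can be empty, as when $Y=-X$.

\begin{assu}\label{A2}
The following number is positive:
\[
\omega=\lim_{d\to\infty}\min\Big\{\liminf_{x\to\infty}P(Y>-d\mid X>x),\ \liminf_{y\to\infty}P(X>-d\mid Y>y)\Big\}.
\]
\end{assu}

Some statements also use one of two regularity conditions.
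\begin{itemize}
\item[(R1)] For each $s\in(0,r^2)$, $C(u,v)-C(v^s,v)=o(v)$ as $u\to0$ with $v^s\le u$.
\item[(R2)] $C(u',v')-C(u,v)=o(\Gamma_r(u,v))$ as $u,v\to0$ with $u'\sim u$ and $v'\sim v$.
\end{itemize}

\begin{prop}\label{P}
\begin{itemize}
\item[(a)] If $C(u,v)/(uv)$ is bounded, then Assumption \ref{A1} holds with $r=0$ and (R1) is void. If the ratio also converges as $u,v\to0$, then (R2) holds. Both are the case when $C$ has a continuous density on $[0,1]^2$, as the FGM, Frank and Plackett copulas do.
\item[(b)] The Gaussian copula with correlation $r\in(0,1)$ satisfies Assumption \ref{A1}, (R1) and (R2).
\item[(c)] If $\liminf_{u\to0}C(u,u)/u>0$, then Assumption \ref{A1} holds with $r=1$. This condition, (R1) and (R2) all hold when $(X,Y)$ has a Student copula, or an extreme-value copula other than independence.
\item[(d)] If $X$ and $Y$ are bounded below, or $C$ has a bounded density, then $\omega=1$. If Assumption \ref{A1} holds with $r>0$, then $\omega>0$.
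\end{itemize}
\end{prop}

\subsection{Main results}

We begin with the first-order behavior for light-tailed $F$.

\begin{thm}\label{T1}
Let $F\in\sS(\gamma)$ with $\gamma>0$ and $G\in\sS(\eta)$ with $\eta\ge0$. Let Assumptions \ref{A1} and \ref{A2} hold, let $0\le\zeta\le1$, and put
\[
z=z(x,y)=\max\Big\{x,\ \frac{r^2}\gamma\log\frac1{\oG(y)}\Big\}.
\]
\begin{itemize}
\item[(a)] Along any sequence with $x\wedge y\to\infty$, we have $n_\zeta\rho_k(x,y;\beta,\zeta)\sim x^\beta$ if and only if $z\sim x$.
\item[(b)] If (R1) holds, then $n_\zeta\rho_k(x,y;\beta,\zeta)\sim z^\beta$. For $\eta>0$ this reads
\[
n_\zeta\rho_k(x,y;\beta,\zeta)\sim\max\{x,\ r^2\eta y/\gamma\}^\beta.
\]
\end{itemize}
\end{thm}

When $r=0$ the dependence first appears in the next term. To state it, let $C$ have a density $\psi$ that is continuous on $[0,1]^2$. For $0<s\le\gamma$ set
\[
\lambda=\psi(0,0),\quad\mu(s)=Ee^{sX+\eta Y},\quad\mu_1(s)=E\big(\psi(U,0)e^{sX}\big),\quad\mu_2=E\big(\psi(0,V)e^{\eta Y}\big),
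\]
\begin{align*}
K(s)&=\lambda\mu(s)^{n-1}+(n-1)\mu_2\,\mu_1(s)\mu(s)^{n-2},\\
K_2&=(n-1)\mu_2\,\mu(\gamma)^{n-3}\big(2\lambda\mu(\gamma)+(n-2)\mu_1(\gamma)\mu_2\big),\qquad\kappa=K_2/K(\gamma).
\end{align*}
These numbers are finite because $\psi$ is bounded. Since $\psi(\cdot,0)$ and $\psi(0,\cdot)$ integrate to one, $K(\gamma)>0$, and $\kappa>0$ unless $n=2$ and $\lambda=0$. With $\Delta_0=\int_0^\infty\gamma se^{\gamma s}\oF(s)\,ds$, define
\begin{align*}
w_x(t)&=(x^\beta-t^\beta)\mathbf 1(t>\zeta x),&\Delta&=\beta\Delta_0,&&\text{if }\zeta>0,\\
w_x(t)&=(tx^{\beta-1}-t^\beta)\mathbf 1(t\ge0),&\Delta&=(\beta-1)\Delta_0+E(Xe^{\gamma X}),&&\text{if }\zeta=0.
\end{align*}
The scale of the correction involves neither $G$ nor the copula. It is
\[
D(x)=\frac1{\oF(x)}\int_{(-\infty,x]}w_x(t)\oF(x-t)\,F(dt).
\]

\begin{thm}\label{T2}
Let $F\in\sS(\gamma)$ with $\gamma>0$ and $G\in\sS(\eta)$ with $\eta\ge0$, and let $C$ have a continuous density on $[0,1]^2$. Suppose that $0<\zeta<1$, or that $\zeta=0$, $\beta>1$ and $X\ge0$. Then $D(x)=o(x^\beta)$ and $\liminf x^{1-\beta}D(x)\ge\Delta>0$.
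\begin{itemize}
\item[(a)] If $E(X^+e^{\gamma X})=\infty$, then $\Delta=\infty$ and
\[
n_\zeta\rho_k(x,y;\beta,\zeta)=x^\beta-\kappa D(x)+o(D(x)).
\]
\item[(b)] If $E(X^+e^{\gamma X})<\infty$, then $\Delta<\infty$ and, with $K'$ the left derivative,
\[
n_\zeta\rho_k(x,y;\beta,\zeta)=x^\beta+\beta\Big(\frac1\gamma-\frac{K'(\gamma)}{K(\gamma)}\Big)x^{\beta-1}-\kappa\big(D(x)-\Delta x^{\beta-1}\big)+o(D(x)).
\]
\end{itemize}
\end{thm}

The last theorem concerns heavy tails.

\begin{thm}\label{T3}
Let $F,G\in\sS$, $E(X^+)^\beta<\infty$ and $0\le\zeta\le1$. Let Assumption \ref{A1} and (R2) hold, and suppose that $r>0$ or $\omega=1$. Then
\[
P(S_n>x,T_n>y)\sim nP(X>x,Y>y)+n(n-1)\oF(x)\oG(y)
\]
and
\begin{equation}\label{heavy}
n_\zeta\rho_k(x,y;\beta,\zeta)\sim\frac{E[X^\beta;X>x,Y>y]+(n-1)\oG(y)E[X^\beta;X>x]}{P(X>x,Y>y)+(n-1)\oF(x)\oG(y)}.
\end{equation}
\end{thm}

\begin{re}
For the FGM copula $z=x$, so Theorem \ref{T1} contains Theorem 2.1 of Chen et al.\ (2025) for $\gamma>0$. Moreover $C(u,v)/(uv)\to1+\theta$, so the right side of \eqref{heavy} is asymptotic to $E(X^\beta\mid X>x)$. For $F\in\mathscr R_{-\alpha}$ and $\beta<\alpha$ this is asymptotic to $\alpha x^\beta/(\alpha-\beta)$ by Karamata's theorem. We thus recover their Theorem 2.2, for every $G\in\sS$ and without their condition $F(-x)=O(\oF(x))$. Their Theorem 2.1 is stated for $\gamma\ge0$, but its proof uses $\gamma>0$, and for $\gamma=0$ the correct formula is \eqref{heavy}.
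\end{re}

\begin{re}
Example \ref{Ecounter} shows that Assumption \ref{A1} cannot simply be dropped. We do not claim that it is necessary.
\end{re}

\section{Worked examples}

The examples in this section are computed analytically.

\subsection{The case of $\gamma>0$}

\begin{exam}
Take the setting in which Chen et al.\ (2025) observed an effect of $\theta$. Here $n=3$, $\beta=2$, $\zeta=0$, $\psi(u,v)=1+\theta(1-2u)(1-2v)$, and $F=G$ has the inverse Gaussian density $f(t)=(2\pi t^3)^{-1/2}e^{-(t-1)^2/(2t)}$. Then $F\in\sS(1/2)$ (Embrechts, 1983), $\widehat F(1/2)=e$ and $E(Xe^{X/2})=\infty$. We have $\oF(t)\sim2f(t)$, and both functions are bounded on $(0,\infty)$ by a multiple of $t^{-3/2}e^{-t/2}$. Substituting $t=sx$ and using dominated convergence gives
\[
D(x)\sim\frac{e\,x^{3/2}}{\sqrt{2\pi}}\int_0^1\frac{ds}{\sqrt{s(1-s)}}=e\sqrt{\pi/2}\;x^{3/2}.
\]
Let $\tau=e^{-1}E((1-2U)e^{X/2})\in(0,1)$, $a_\theta=1+\theta\tau^2$ and $b_\theta=1+\theta\tau$. Then $\mu(\gamma)=e^2a_\theta$ and $\mu_1(\gamma)=\mu_2=eb_\theta$. Theorem \ref{T2}(a) yields
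\[
3\rho_k(x,y;2,0)=x^2-(c_\theta+o(1))\sqrt{2\pi}\,x^{3/2},\qquad c_\theta=\frac{b_\theta\big(2(1+\theta)a_\theta+b_\theta^2\big)}{a_\theta\big((1+\theta)a_\theta+2b_\theta^2\big)}.
\]
In particular $c_0=1$, while $c_{-1}=1/(2+2\tau)<1/2$.
\end{exam}

\begin{exam}\label{Ecounter}
If $F=G$ and $x=y$, then $z\sim x$ for every $r\in[0,1]$. Yet $\rho_k\sim x^\beta$ does not hold for every copula. Let $n=2$, let $F_0\in\sS(\gamma)$ be supported on $(0,\infty)$, and put $\nu=3\gamma/2$. With probability $1/2$ let $X,Y$ be independent with law $F_0$. Otherwise let $X=Y$ be exponential with rate $\nu$. Then $\oF=\oG\sim\overline{F_0}/2$, so $F\in\sS(\gamma)$, and $\omega=1$.

The case where both pairs are exponential contributes $(1+\nu x)e^{-\nu x}/4$ to $P(S_2>x,T_2>x)$. Since $\overline{F_0}(t)=O(e^{-\gamma t})$ and $\nu<2\gamma$, the other cases contribute $O(e^{-\nu x})$. Given $\{S_2>x,T_2>x\}$, the ratio $X_k/x$ is therefore asymptotically uniform on $(0,1)$. It is uniformly integrable, because the conditional probability of $\{S_2>t\}$ is $O(e^{\nu x-\gamma t})$. Hence $\rho_k(x,x;1,\zeta)\sim(1+\zeta)x/2$ for $0<\zeta<1$.
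\end{exam}

\subsection{The case of $\gamma=0$}

\begin{exam}
Let $F=G\in\mathscr R_{-\alpha}$, $C=\Gamma_r$ with $0<r<1$, and $(1+r)\beta<\alpha$. By \eqref{q}, $-(\log q_b)'(s)$ is at least $s/(1+r)-r/\sigma$ for $s\ge b\ge0$, and it is asymptotic to $b/(1+r)$ uniformly on $[b,b+2]$ as $b\to\infty$. So the hazard rate of $q_b$ is $\gtrsim H(s)/(1+r)$ uniformly in $s\ge b$, with equivalence on $[b,b+1]$. Integrating, for $0<p\le1$ the ratio $\Gamma_r(pu,u)/\Gamma_r(u,u)$ tends to $p^{1/(1+r)}$ as $u\to0$. For any $\varepsilon>0$ and small $u$ it is at most $p^{(1-\varepsilon)/(1+r)}$ for all such $p$. (This one-pair limit is known; see Das and Fasen-Hartmann, 2023b.) The terms with factor $n-1$ in \eqref{heavy} are negligible by Lemma \ref{Lborell}(c) below. Potter's bounds and dominated convergence then give
\[
n_\zeta\rho_k(x,x;\beta,\zeta)\sim\frac\alpha{\alpha-(1+r)\beta}\,x^\beta .
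\]
For heavy tails the dependence thus matters at first order even when $x=y$.
\end{exam}

\section{Proofs of the main results}

We write $\Gamma=\Gamma_r$, $\mathbf U=(U_1,\dots,U_n)$, $\mathbf V=(V_1,\dots,V_n)$ and $\cE=\{S_n>x,T_n>y\}$. For $h>0$ let
\begin{align*}
A_h&=\{S_n>x,\text{ and at least two of }X_1,\dots,X_n\text{ exceed }h\},\\
B_h&=\{T_n>y,\text{ and at least two of }Y_1,\dots,Y_n\text{ exceed }h\}.
\end{align*}
A subset of $(0,1)^n$ is called decreasing if, with each point, it contains all coordinatewise smaller points. The events $\{S_n>x\}$, $\{X_k>t\}$ and $A_h$ correspond to decreasing sets of values of $\mathbf U$. Lebesgue measure is denoted by $|\cdot|$. Throughout, $F\in\sS(\gamma)$ and $G\in\sS(\eta)$ with $\gamma,\eta\ge0$.

\subsection{Some lemmas}

The first lemma is the classical principle of a single big jump, in the form we need. For part (a) compare Lemma 3.1 of Li and Tang (2015).

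\begin{lemma}\label{Lone}
(a) $\lim_{h\to\infty}\limsup_{x\to\infty}P(A_h)/\oF(x)=0$.

(b) Let $m\ge1$ and let $\phi$ be continuous on $[0,1]^m$. Let $\phi_j$ denote $\phi(U_1,\dots,U_m)$ with $U_j$ replaced by $0$. Then
\[
\frac{E[\phi(U_1,\dots,U_m);S_m>x]}{\oF(x)}\to\sum_{j=1}^mE\big(\phi_je^{\gamma(S_m-X_j)}\big),
\]
uniformly over sets of functions $\phi$ that are compact in the supremum norm.
\end{lemma}

\begin{proof}
For $x>mh$, split $\{S_m>x\}$ into the part where at least two summands exceed $h$ and the $m$ disjoint events $\{S_m>x,\ X_i\le h\text{ for }i\ne j\}$. On the $j$th of these, $U_j<\oF(x-mh)\to0$. Condition on the other coordinates and use dominated convergence. The contribution of this event to the ratio in (b) tends to
\[
E[\phi_je^{\gamma(S_m-X_j)};\ X_i\le h\text{ for }i\ne j].
\]
Take $\phi=1$ and compare with \eqref{pakes}. The probability of the remaining part, divided by $\oF(x)$, has a limit that vanishes as $h\to\infty$. This proves (a) and the convergence in (b). The convergence is uniform on compact sets because the ratios are linear functionals of $\phi$ with bounded norms.
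\end{proof}

We use the following theorem of Borell (1985); see Mossel and Neeman (2015) for this two-set form. If $(U_i',V_i')$, $1\le i\le N$, are independent pairs with distribution function $\Gamma$, then for all Borel sets $A,B\subset(0,1)^N$,
\begin{equation}\label{borell}
P(\mathbf U'\in A,\ \mathbf V'\in B)\le\Gamma(|A|,|B|).
\end{equation}
The cases $r=0$ and $r=1$ are trivial.

\begin{lemma}\label{Lborell}
(a) Under Assumption \ref{A1}, all decreasing Borel sets $A,B\subset(0,1)^n$ satisfy
\[
P(\mathbf U\in A,\mathbf V\in B)\le M^n\Gamma(|A|,|B|).
\]

(b) For $u,u',v\in(0,1]$ and every integer $N\ge1$,
\[
\Gamma(u',v)\le\Big(1\vee\frac{u'}u\Big)\Gamma(u,v),\qquad\Gamma\Big(\frac uN,\frac vN\Big)\le\frac2N\Gamma(u,v).
\]
By symmetry the first bound also applies to the second argument.

(c) If $r>0$, then $uv=o(\Gamma(u,v))$ as $u,v\to0$, and $\Gamma(v^s,v)\sim v$ as $v\to0$ for each $s\in(0,r^2)$.
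\end{lemma}

\begin{proof}
(a) Given all pairs but the $i$th, the sections of $A$ and $B$ are intervals with left endpoint $0$. Since $C\le M\Gamma$, the probability is at most $M$ times its value when the $i$th pair has distribution $\Gamma$. Replace the pairs one at a time and apply \eqref{borell}.

(b) The first bound is clear for $u'\le u$. For $u'>u$, apply \eqref{borell} to the events $\{U_1'\le u',U_2'\le u/u'\}$ and $\{V_1'\le v\}$. For the second bound, apply it to $\{\min_{i\le N}U_i'\le u/N\}$ and $\{\min_{i\le N}V_i'\le v/N\}$. With $p=\Gamma(u/N,v/N)\le1/N$, this gives $\Gamma(u,v)\ge1-(1-p)^N\ge Np/2$.

(c) Write $u=\oP(a)$ and $v=\oP(b)$. For the first claim we may assume $a\ge b>0$. Since $Z_2-rZ_1$ is independent of $Z_1$,
\[
\Gamma(u,v)/u=P(Z_2>b\mid Z_1>a)\ge\oP\big(b\sqrt{(1-r)/(1+r)}\big).
\]
The ratio of the right side to $\oP(b)$ tends to infinity. For the second claim, $u=v^s$ gives $a\sim\sqrt s\,b$ with $\sqrt s<r$. Hence $P(Z_1>a\mid Z_2>b)\ge P(Z_1-rZ_2>a-rb)\to1$.
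\end{proof}

From now on $u=\oF(x)$ and $v=\oG(y)$, except in Section \ref{SP}. By Lemma \ref{Lborell}(b), a fixed shift of $x$ or $y$ changes $\Gamma(u,v)$ by at most a bounded factor. We use this fact without further mention.

\begin{lemma}\label{Lorder}
Under Assumptions \ref{A1} and \ref{A2}, $P(\cE)\asymp\Gamma(u,v)$, and uniformly in real $t$,
\[
P(X_k>t,\cE)\asymp\Gamma(\oF(t\vee x),v).
\]
\end{lemma}

\begin{proof}
For the upper bounds, apply Lemma \ref{Lborell}(a) to $\{S_n>x\}$ or $\{X_k>t\}$, together with $\{T_n>y\}$. Then use \eqref{pakes} and Lemma \ref{Lborell}(b).

For the lower bounds, fix $d>0$ and put $\pi_d=P(X>-d,Y>-d)$. For $1\le j\le n$ let $\mathcal H_j$ be the event that $X_k>x+nd$, $Y_j>y+nd$ and all $2n$ losses exceed $-d$. Each $\mathcal H_j$ is contained in $\{X_k>x\}\cap\cE$. If $j\ne l$, one of the two indices differs from $k$, so $P(\mathcal H_j\cap\mathcal H_l)\le vM\Gamma(u,v)$. Bonferroni's inequality gives
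\begin{align}
P(X_k>x,\cE)\ge{}&\pi_d^{n-1}C\big(\oF(x+nd),\oG(y+nd)\big)-n^2Mv\,\Gamma(u,v)\nonumber\\
&+(n-1)\pi_d^{n-2}P(X>x+nd,Y>-d)\,P(X>-d,Y>y+nd).\label{bonf}
\end{align}
For a large fixed $d$, the two assumptions show that the right side is eventually at least a positive multiple of $\Gamma(u,v)$. This settles $P(\cE)$ and the case $t\le x$. For $t>x$, apply the same bound at the thresholds $(t,y)$.
\end{proof}

The next lemma is the main step. Borell's inequality shows that at least one portfolio has a single big jump, and a conditioning argument passes this property to the other.

\begin{lemma}\label{Ljump}
Under Assumption \ref{A1},
\[
\lim_{h\to\infty}\ \limsup_{x\wedge y\to\infty}\frac{P(\cE\cap(A_h\cup B_h))}{\Gamma(u,v)}=0.
\]
The same holds when every $X_i$ is replaced by $X_i^+$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\cE\cap A_h$. Fix an integer $N$. By Lemma \ref{Lone}(a) there is $h_0$ such that $P(A_{h_0})\le u/N$ and $P(B_{h_0})\le v/N$ for large $x,y$. For $h\ge h_0$, Lemma \ref{Lborell}(a),(b) gives
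\[
P(A_h\cap B_{h_0})\le2M^nN^{-1}\Gamma(u,v).
\]
On $\{T_n>y\}\setminus B_{h_0}$ some $Y_j$ exceeds $y-nh_0$. So, with $v'=\oG(y-nh_0)$, the rest of $\cE\cap A_h$ has probability at most $nP(A_h,V_1<v')$.

Given the pairs $2,\dots,n$, the event $A_h$ says that $U_1$ lies in an interval with left endpoint $0$. Call its length $\xi$. Then $E\xi=P(A_h)$, and $\xi=0$ unless one of $X_2,\dots,X_n$ exceeds $h$. By Lemma \ref{Lborell}(b),
\[
P(A_h,V_1<v')=EC(\xi,v')\le M\Gamma(u,v')\,E\Big(\mathbf 1(\xi>0)+\frac\xi u\Big)\le M\frac{v'}v\Gamma(u,v)\Big(n\oF(h)+\frac{P(A_h)}u\Big).
\]
Here $v'/v\to e^{\eta nh_0}$, which does not depend on $h$. Let $x\wedge y\to\infty$, then $h\to\infty$, and finally $N\to\infty$. The last claim holds because $(X^+,Y)$ has the same survival copula and the law of $X^+$ is in $\sS(\gamma)$.
\end{proof}

We apply this lemma through the following observation, valid for fixed $h$ and large $x,y$:
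\begin{equation}\label{good}
\begin{gathered}
\text{on $\cE\setminus(A_h\cup B_h)$, exactly one $X_i$ exceeds $h$, this $X_i$ exceeds $x-nh$,}\\
\text{and some $Y_j$ exceeds $y-nh$.}
\end{gathered}
\end{equation}
Under Assumptions \ref{A1} and \ref{A2}, Lemmas \ref{Lorder} and \ref{Ljump} and exchangeability therefore give
\begin{equation}\label{share}
P(X_k>\zeta x\mid\cE)\to1/n,\qquad0<\zeta<1.
\end{equation}

The following lemma reduces the case $\zeta=0$ to the case $\zeta=1/2$.

\begin{lemma}\label{Lzero}
Let Assumptions \ref{A1} and \ref{A2} hold and $E(X^+)^\beta<\infty$. If $\gamma>0$, $r>0$ or $\omega=1$, then $n\rho_k(x,y;\beta,0)\sim\rho_k(x,y;\beta,1/2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lorder},
\[
\rho_k(x,y;\beta,1/2)\asymp J:=\int_0^\infty\beta t^{\beta-1}\frac{\Gamma(\oF(t\vee x),v)}{\Gamma(u,v)}\,dt,\qquad x^\beta\le J<\infty.
\]
By \eqref{good} and Lemma \ref{Ljump}, $E((X_k^+)^\beta\mathbf 1(X_k\le x/2)\mid\cE)=o(x^\beta)$. Together with \eqref{share}, this gives $nE((X_k^+)^\beta\mid\cE)\sim\rho_k(x,y;\beta,1/2)$. It remains to show that $E((X_k^-)^\beta\mid\cE)=o(J)$.

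Fix $\delta>0$ and let $t\ge\delta x$. On $\{X_k<-t\}\cap\cE$ we have $\sum_iX_i^+>x+t$. Apply Lemma \ref{Ljump} to the $X_i^+$ at the thresholds $(x+t,y)$. For a suitable $h$, large $x\wedge y$ and all $t\ge\delta x$,
\[
P(X_k<-t,\cE)\le\delta\,\Gamma(\oF(x+t),v)+\sum_{i\ne k}\sum_{j=1}^nP(X_k<-t,\ X_i>x+t-nh,\ Y_j>y-nh).
\]
By independence, a term with $j\ne k$ is $O(1)F(-\delta x)\Gamma(\oF(x+t),v)$. A term with $j=k$ is
\[
O(1)\,\oF(x+t)\,P(X<-\delta x,\ Y>y-nh).
\]
If $\omega=1$, the last probability is $o(v)$, so the term is $o(\Gamma(\oF(x+t),v))$ uniformly in $t$. If $r>0$, the same conclusion follows from Lemma \ref{Lborell}(c). If $\gamma>0$, the integral of the term against $\beta t^{\beta-1}dt$ is $O(uv)=O(\Gamma(u,v))$ by \eqref{potter}. Integrating in $t$ and using $x+t\ge t\vee x$, we find in each case
\[
E((X_k^-)^\beta\mid\cE)\le\delta^\beta x^\beta+(c\delta+o(1))J+O(1),
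\]
where $c$ does not depend on $\delta$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

The last lemma bounds the size of the big jump. For one Gaussian pair with exponential margins, the location $r^2y$ is familiar from Heffernan and Tawn (2004).

\begin{lemma}\label{Lloc}
Let $\gamma>0$ and $\delta>0$, and define $z$ as in Theorem \ref{T1}. There is $c>0$ such that, for large $x\wedge y$,
\[
\Gamma(\oF(t),v)\le e^{-ct}\Gamma(u,v),\qquad t\ge(1+\delta)z.
\]
\end{lemma}

\begin{proof}
Define $a_t$ and $b$ by $\oP(a_t)=\oF(t)$ and $\oP(b)=v$. Then $a_t^2\sim2\gamma t$ by \eqref{potter}, and $b^2\sim2\log(1/v)$. If $r<1$, put $m=a_x\vee(rb+r/\sigma)$. If $r=1$, put $m=a_x\vee b$ and $q_b(s)=\Phi'(s)\mathbf 1(s>b)$. In both cases $m^2\sim2\gamma z$ and
\[
(\log q_b)'(s)\le-(s-m),\qquad s>m.
\]
For $r<1$ this follows from \eqref{q}, because $(b-rs)/\sigma\le\sigma b$ and $H(\sigma b)\le\sigma b+1$. Hence $q_b(s+w)\le e^{-w^2/2}q_b(s)$ for $s>m$ and $w\ge0$.

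For $t\ge(1+\delta)z$ and large $x\wedge y$ we have $a_t-m\ge\sqrt{2ct}$ with some $c>0$. Take $w=a_t-m$ and integrate over $s>m$. Since $m\ge a_x$,
\[
\Gamma(\oF(t),v)=\int_{a_t}^\infty q_b(s)\,ds\le e^{-ct}\int_m^\infty q_b(s)\,ds\le e^{-ct}\Gamma(u,v).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{P}}\label{SP}

Part (a) is immediate; for a continuous density $\psi$ the ratio tends to $\psi(0,0)$. In (b), Assumption \ref{A1} holds because $\Gamma(u,v)\ge uv$, which is Lemma \ref{Lborell}(b) with $u'=1$. Condition (R2) follows from Lemma \ref{Lborell}(b), and (R1) from Lemma \ref{Lborell}(c).

In (c), put $m=u\wedge v$. Then $2m\ge C(u,v)+uv\ge C(m,m)+m^2\ge cm$ for some $c>0$, which is Assumption \ref{A1} with $r=1$. Now suppose that
\begin{equation}\label{T}
C(u,v)/v\ \text{ and }\ C(v,u)/v\ \text{ converge as $u\to0$ and $v/u\to0$}.
\end{equation}
This gives (R1) at once. For (R2), pass to a subsequence along which $u/v$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, use \eqref{T}. Otherwise use $|C(u',v')-C(u,v)|\le|u'-u|+|v'-v|$. It remains to check \eqref{T} and tail dependence for the two families.

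If $(X,Y)$ has an extreme-value copula, then
\[
C(u,v)=uv+(1-u)(1-v)\big(e^{R(-\log(1-u),-\log(1-v))}-1\big),
\]
where $R$ is non-decreasing and homogeneous of degree one, and $0\le R(s,t)\le s\wedge t$. So \eqref{T} holds with limits $R(\infty,1)$ and $R(1,\infty)$. Also $C(u,u)/u\to R(1,1)$, which is positive unless $R\equiv0$.

A Student pair with $\nu$ degrees of freedom and correlation $\varrho\in(-1,1)$ is exchangeable and can be written as
\[
W_1=\varrho W_2+W'\sqrt{(1-\varrho^2)(\nu+W_2^2)/(\nu+1)},
\]
where $W'$ is independent of $W_2$ and Student with $\nu+1$ degrees of freedom. Given $W_2>b$, the ratio $W_1/W_2$ thus converges in law, as $b\to\infty$, to a variable $W^*$ with a positive density on the line. Let $a,b$ be the upper quantiles at levels $u,v$. In the limit \eqref{T} we have $a/b\to0$, so both ratios tend to $P(W^*>0)$. Finally, $\liminf C(u,u)/u\ge P(W^*>1)>0$.

In (d), the case of losses bounded below is trivial. A bounded density gives $P(Y\le-d\mid X>x)\le G(-d)\sup\psi$, and likewise with $X$ and $Y$ exchanged. If $r>0$, fix $0<u_0<1/M$. Lemma \ref{Lborell}(c) gives $\Gamma(u_0,v)\sim v$, so $\liminf_{v\to0}C(u_0,v)/v\ge1/M-u_0$. The same holds for $C(v,u_0)$, and hence $\omega>0$.\qed

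\subsection{Proof of Theorem \ref{T1}}

By Lemma \ref{Lzero} we may assume $0<\zeta\le1$. Let $P^*$ denote probability conditional on $\{X_k>\zeta x\}\cap\cE$. By Lemma \ref{Lorder} this event has probability of order $\Gamma(u,v)$. Let $0<\delta<1/2$. Lemmas \ref{Lorder} and \ref{Lloc} give
\[
\rho_k\le(1+\delta)^\beta z^\beta+O(1)\int_z^\infty t^{\beta-1}e^{-ct}\,dt.
\]
By \eqref{good} and Lemma \ref{Ljump},
\begin{equation}\label{lowx}
P^*(X_k\le(1-\delta)x)\to0.
\end{equation}
Since $\delta$ is arbitrary, these two facts show that
\begin{equation}\label{sand}
x^\beta\lesssim\rho_k\lesssim z^\beta.
\end{equation}
Along thresholds with $x<z$ we have $r>0$ and $\gamma z=r^2\log(1/v)$. Then \eqref{potter} and Lemma \ref{Lborell}(c) give, for each fixed $p\in(0,1)$,
\begin{equation}\label{flat}
\oF(pz)=v^{pr^2+o(1)},\qquad\Gamma(\oF(pz),v)\sim v.
\end{equation}

\subsubsection*{$\bullet$ Proof of (a)}
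If $z\sim x$, use \eqref{sand}. Otherwise there are $\varepsilon>0$ and $p\in(0,1)$ such that $(1+\varepsilon)x\le pz$ along a subsequence. By Lemma \ref{Lorder}, \eqref{flat} and $\Gamma(u,v)\le v$, the probability $P^*(X_k>(1+\varepsilon)x)$ stays bounded away from zero along it. With \eqref{lowx}, this gives $\liminf\rho_k/x^\beta>1$ on the subsequence.

\subsubsection*{$\bullet$ Proof of (b)}
By \eqref{sand} it suffices to prove that $P^*(X_k\le(1-2\delta)z)\to0$. Along thresholds with $x\ge(1-\delta)z$ this follows from \eqref{lowx}. So assume $x<(1-\delta)z$. Then $\Gamma(u,v)\sim v$ by \eqref{flat}.

Fix $h$ and put $u'=\oF(x-nh)$, $v'=\oG(y-nh)$ and $s=(1-\delta)r^2$. By \eqref{flat}, eventually $\oF((1-2\delta)z)\ge(v')^s$. By \eqref{good}, outside $A_h\cup B_h$ the event $\{\zeta x<X_k\le(1-2\delta)z\}\cap\cE$ forces $(v')^s\le U_k<u'$, and $V_j<v'$ for some $j$. The probability of this is at most
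\[
\big(C(u',v')-C((v')^s,v')\big)^++(n-1)u'v',
\]
which is $o(v)$ by (R1). Let $h\to\infty$ and apply Lemma \ref{Ljump}.\qed

\subsection{Proof of Theorem \ref{T2}}

By Proposition \ref{P}, Assumptions \ref{A1} and \ref{A2} hold. By Fubini's theorem, $\Delta<\infty$ if and only if $E(X^+e^{\gamma X})<\infty$.

\subsubsection*{$\bullet$ Integrating out the hedging portfolio}
For $\mathbf p\in[0,1]^n$ we have $P(T_n>y\mid\mathbf U=\mathbf p)=E[\prod_i\psi(p_i,V_i);T_n>y]$. By Lemma \ref{Lone}(b) for $G$, uniformly in $\mathbf p$,
\begin{equation}\label{L}
\frac{P(T_n>y\mid\mathbf U=\mathbf p)}v\to L(\mathbf p):=\sum_{j=1}^n\psi(p_j,0)\prod_{i\ne j}g(p_i),\qquad g(p)=E\big(\psi(p,V)e^{\eta Y}\big).
\end{equation}
The function $L$ is continuous and symmetric. Since $g(0)=\mu_2$ and $E(g(U)e^{sX})=\mu(s)$,
\begin{equation}\label{K}
E\big(L(0,U_1,\dots,U_{n-1})e^{sS_{n-1}}\big)=K(s).
\end{equation}
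Lemma \ref{Lone}(b) for $F$ now gives $P(\cE)\sim nK(\gamma)uv$. Apply this at the thresholds $(x+t,y)$ and integrate over $t>0$, using \eqref{potter} for domination. The result is $E(S_n-x\mid\cE)\to1/\gamma$.

Put $I=E[w_x(X_k);\cE]/(uv)$. If $\zeta>0$, use \eqref{share}. If $\zeta=0$, use the identity $nE(w_x(X_k)\mid\cE)=x^{\beta-1}E(S_n\mid\cE)-n\rho_k$. In both cases
\begin{equation}\label{red}
x^\beta-n_\zeta\rho_k=(1+o(1))\frac I{K(\gamma)}-\mathbf 1(\zeta=0)\Big(\frac1\gamma+o(1)\Big)x^{\beta-1}.
\end{equation}

Let $\ell(p,s)=E[L(p,U_1,\dots,U_{n-1});S_{n-1}>s]$. By \eqref{pakes}, $P(S_{n-1}>s)/\oF(s)$ is bounded on the real line. So \eqref{L} yields
\begin{equation}\label{I}
I=u^{-1}E\big(w_x(X)\ell(U,x-X)\big)+o(1)\,u^{-1}E\big(|w_x(X)|\oF(x-X)\big).
\end{equation}
For the same reason the functions $p\mapsto\ell(p,s)/\oF(s)$ are uniformly bounded and equicontinuous. By Lemma \ref{Lone}(b), as $s\to\infty$ they converge uniformly to
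\[
\ell_\infty(p)=(n-1)E\big(L(p,0,U_1,\dots,U_{n-2})e^{\gamma S_{n-2}}\big),\qquad S_0=0.
\]
Expanding $L$ gives $\ell_\infty(0)=K_2$. If $\Delta<\infty$, then \eqref{K}, Fubini's theorem and the symmetry of $L$ give
\begin{equation}\label{ids}
\int_{-\infty}^\infty\gamma se^{\gamma s}\ell(0,s)\,ds=K'(\gamma)-\frac{K(\gamma)}\gamma,\qquad E\big(Xe^{\gamma X}\ell_\infty(U)\big)=K'(\gamma).
\end{equation}

\subsubsection*{$\bullet$ Estimating $I$}
Fix $h>0$. Split the first term of \eqref{I} as $I_1+I_2+I_3$, according to the ranges $X>x-h$, $h<X\le x-h$ and $X\le h$. Split $D=D(x)$ as $D_1+D_2+D_3$ in the same way. Put $\beta'=\beta-\mathbf 1(\zeta=0)$.

In the first range, $U<\oF(x-h)\to0$. Given $X>x-h$, the excess $X-x+h$ converges in law to an exponential variable with rate $\gamma$, and its tails are uniformly exponentially small by \eqref{potter}. Also $x^{1-\beta}w_x(x-s)\to\beta's$ locally uniformly, and this function is $O((1+|s|)^{\beta+1})$ for $s\le h$. The functions $\ell(0,\cdot)$ and $\oF$ are bounded and monotone, hence continuous almost everywhere. Therefore
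\begin{equation}\label{r1}
x^{1-\beta}I_1\to\beta'\int_{-\infty}^h\gamma se^{\gamma s}\ell(0,s)\,ds,\qquad x^{1-\beta}D_1\to\beta'\int_0^h\gamma se^{\gamma s}\oF(s)\,ds.
\end{equation}
The same argument gives $u^{-1}E[|w_x(X)|;X>x]=O(x^{\beta-1})$.

The third range contributes nothing for large $x$ if $\zeta>0$. If $\zeta=0$, then $\beta>1$, and bounded convergence gives
\begin{equation}\label{r3}
x^{1-\beta}I_3\to E[Xe^{\gamma X}\ell_\infty(U);X\le h],\qquad x^{1-\beta}D_3\to E[Xe^{\gamma X};X\le h].
\end{equation}
As $h$ is arbitrary, \eqref{r1} and \eqref{r3} show that $\liminf x^{1-\beta}D\ge\Delta>0$. In particular the last term of \eqref{I} is $o(D)$.

In the middle range we have $0\le w_x(X)\le x^\beta$, $U<\oF(h)$ and $x-X\ge h$. Hence $D_2\le x^\beta P(S_2>x,X_1\wedge X_2>h)/u$, and Lemma \ref{Lone}(a) for two summands gives $D=o(x^\beta)$. Moreover $|I_2-K_2D_2|\le\varepsilon(h)D$, where
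\[
\varepsilon(h)=\sup\big\{|\ell(p,s)/\oF(s)-K_2|:\ p\le\oF(h),\ s\ge h\big\}\to0\quad\text{as }h\to\infty.
\]
With $R_h=I_1+I_3-K_2(D_1+D_3)$, we have shown that
\[
|I-K_2D-R_h|\le(\varepsilon(h)+o(1))D.
\]
If $\Delta=\infty$, then $R_h=O(x^{\beta-1})=o(D)$ for each $h$. So $I=K_2D+o(D)$, and \eqref{red} gives (a). If $\Delta<\infty$, let $h\to\infty$ in \eqref{r1} and \eqref{r3} and use \eqref{ids}. This gives
\[
I=K_2(D-\Delta x^{\beta-1})+\Big(\beta K'(\gamma)-\beta'\frac{K(\gamma)}\gamma\Big)x^{\beta-1}+o(D),
\]
and \eqref{red} gives (b).\qed

\subsection{Proof of Theorem \ref{T3}}

Assumption \ref{A2} holds by Proposition \ref{P}(d). Put $W(u,v)=C(u,v)+(n-1)uv$, so that $W\asymp\Gamma$. Since $\gamma=\eta=0$, (R2) shows that fixed shifts of $x$ and $y$ change $C(u,v)$ and $W(u,v)$ only by $o(W(u,v))$.

In \eqref{bonf} let $x\wedge y\to\infty$ and then $d\to\infty$. This gives
\begin{equation}\label{hl}
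P(X_k>x,\cE)\gtrsim W(u,v).
\end{equation}
Indeed, if $\omega=1$, the last term of \eqref{bonf} supplies $(n-1)uv$. If $r>0$, that term is not needed, because $uv=o(W(u,v))$ by Lemma \ref{Lborell}(c).

Let $0<\zeta\le1$. Apply Lemma \ref{Ljump} and \eqref{good} to the $X_i^+$. The event that $X_k>x-nh$ and some $Y_j>y-nh$ has probability at most $W(\oF(x-nh),\oG(y-nh))\sim W(u,v)$. Hence
\begin{equation}\label{hu}
P\Big(X_k>\zeta x,\ \sum_{i=1}^nX_i^+>x,\ T_n>y\Big)\lesssim W(u,v).
\end{equation}
For $\zeta x\le t\le x$, the probability $P(X_k>t,\cE)$ lies between the left sides of \eqref{hl} and \eqref{hu}. For $t>x$ it lies between the same quantities at the thresholds $(t,y)$. Therefore
\[
P(X_k>t,\cE)\sim W(\oF(t\vee x),v)\qquad\text{uniformly in }t\ge\zeta x.
\]
With $\zeta=1/2$ and \eqref{share}, this gives $P(\cE)\sim nW(u,v)$, which is the first claim. Integration in $t$ gives
\[
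\rho_k(x,y;\beta,\zeta)\sim x^\beta+\int_x^\infty\beta t^{\beta-1}\frac{W(\oF(t),v)}{W(u,v)}\,dt,
\]
and this equals the right side of \eqref{heavy}. The case $\zeta=0$ follows from Lemma \ref{Lzero}.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. \emph{Rev. Financ. Stud.} 30, 2--47.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.

Chen, Z., Wang, B. and Cheng, D. (2025). Asymptotics of higher-order conditional tail moments for convolution-equivalently distributed losses. arXiv:2504.15557.

Das, B. and Fasen-Hartmann, V. (2023a). Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. arXiv:2301.10423.

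Das, B. and Fasen-Hartmann, V. (2023b). On heavy-tailed risks under Gaussian copula: the effects of marginal transformation. arXiv:2304.05004.

Embrechts, P. (1983). A property of the generalized inverse Gaussian distribution with some applications. \emph{J. Appl. Probab.} 20, 537--544.

Geng, B., Liu, Y. and Wang, S. (2025). Second-order asymptotic analysis of tail probabilities of bidimensional randomly weighted sums. arXiv:2501.11573.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. \emph{J. R. Stat. Soc. B} 66, 497--546.

Hu, H., Geng, B., Liu, J. and Wang, S. (2026). The conditional higher moment risk measure: second-order asymptotics with FGM contagion. arXiv:2607.16601.

Ji, L., Tan, K. S. and Yang, F. (2021). Tail dependence and heavy tailedness in extreme risks. \emph{Insurance Math. Econom.} 99, 282--293.

Konstantinides, D. G. and Passalidis, C. D. (2024). A new approach in two-dimensional heavy-tailed distributions. arXiv:2402.09040.

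Li, J. (2018). On the joint tail behavior of randomly weighted sums of heavy-tailed random variables. \emph{J. Multivariate Anal.} 164, 40--53.

Li, J. (2023). Asymptotic results on tail moment and tail central moment for dependent risks. \emph{Adv. Appl. Probab.} 55.

Li, J. and Tang, Q. (2015). Interplay of insurance and financial risks in a discrete-time model with strongly regular variation. \emph{Bernoulli} 21, 1800--1823.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.} 17, 433--482.

Pakes, A. G. (2004). Convolution equivalence and infinite divisibility. \emph{J. Appl. Probab.} 41, 407--424.

Peng, Z. and Liao, X. (2015). Second-order asymptotics for convolution of distributions with light tails. arXiv:1505.03768.

Wang, B. and Li, J. (2024). Asymptotic results on tail moment for light-tailed risks. \emph{Insurance Math. Econom.} 114.

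\endgroup
\end{document}
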